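# The Bias of Manifold Linearization in Under-Determined Bayesian Experimental Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long, Scavino, Tempone and Wang [1] estimate the expected information gain of an under-determined experiment by replacing the non-informative manifold with its tangent space at the point of highest prior density. This leaves a bias that need not vanish as data accumulate. We ask for which priors the bias has a sign, and for which it is of second order under compactly supported perturbations of linear models. We answer both questions for smooth log-concave priors with a non-degenerate Hessian and for smooth full-rank models with $d$ parameters and $r<d$ outputs, the Jacobian being evaluated at the point of linearization. For $r=1$, the bias is bounded below by a constant depending only on the prior. It is nonnegative for every model, or equivalently of second order, exactly when the mode and the mean of the prior agree on every hyperplane. For $r\ge2$, the bias is unbounded in both directions for every such prior, and it is of second order exactly when the prior is elliptical. The last result rests on a characterization of elliptical densities obtained from John's equations for the X-ray transform. For Gaussian priors, we also derive a single-loop upper bound on the expected information gain that holds for any amount of data.

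*Keywords:* Optimal experimental design; Information gain; Laplace approximation; Elliptical distributions; X-ray transform.

*AMS subject classification:* 62K05, 62H05, 52A20, 44A12

## 1. Introduction

The expected information gain of an experiment is a nested integral, and the Laplace approximation reduces it to a single loop when the data determine the parameters [2]. When they do not, the posterior concentrates near a non-informative manifold, and an integral of the prior over that manifold remains. In [1, Theorem 8], this integral is made computable by linearizing the manifold at the constrained mode of the prior. The error is stated to be $O(1)$ and is observed to be small in examples. Later work developed Laplace-based importance sampling [3] and treated multimodal posteriors [4] and nuisance parameters [5]. To our knowledge, the sign and the size of the linearization error have not been studied.

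In this work, we show that both depend on whether there is one output or several, and on whether the mode and the mean of the prior agree on affine subspaces. We consider smooth log-concave priors and full-rank models, as specified in Section 2.1. Our main geometric result concerns any fixed $k$ with $1\le k\le d-2$: if the mode and the mean of such a prior on $\mathbb R^d$ agree on every $k$-dimensional affine subspace, then the prior is elliptical. No symmetry is assumed, and the support may be bounded.

Several earlier results are close to ours. Eaton [10] characterized spherical laws by prescribing their conditional means, whereas we prescribe no form for the mean or the mode. Barnes et al. [11] showed that symmetric posteriors under scalar Gaussian noise force a Gaussian prior. Olovjanischnikoff [12] characterized ellipsoids by the central symmetry of a family of sections, whereas we impose only a first-moment condition on each section. For hyperplanes, our condition is linked to floating bodies and halfspace depth by a classical argument of Dupin; see [8, 9]. For a Gaussian prior and one output, the linearized density is the derivative of the first-order reliability approximation [7]. Finally, any normalized approximation of the evidence is known to give an upper bound on the information gain [6]. The question here is whether linearization produces a normalized one.

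In Section 2, we define the bias, expand it near linear models and study its sign. Section 3 characterizes the elliptical priors. Section 4 gives upper bounds for Gaussian priors and several outputs, and Section 5 contains two examples. Two technical proofs are given in the appendices.

**Nomenclature**

- $d,\ r,\ k$: the numbers of parameters and outputs, and $k=d-r$
- $M$: the number of observations
- $p,\ \Theta$: the prior density and the set $\{p>0\}$
- $V,\ K_v$: the potential $-\log(p/\max p)$ and the set $\{V\le v\}$
- $J_g,\ T_y$: the Jacobian of $g$ and the manifold $g^{-1}(y)$
- $q,\ \tilde q$: the density of $g(\theta)$ and its linearized version
- $B(g)$: the linearization bias
- $\sigma_m(A)$: the sum of the principal $m\times m$ minors of $A$

## 2. The linearization bias of an under-determined model

### 2.1. The model, the linearized density and the bias

For a fixed experimental setup, and after whitening the noise, the data are
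$$y_i=g(\theta)+\epsilon_i,\qquad i=1,\dots,M,$$
where $\theta\sim p$ and the $\epsilon_i\sim\mathcal N(0,I_r)$ are independent. The expected information gain $I_M$ is the mutual information between $\theta$ and the data.

**Definition 1.** A prior is *regular* if $p$ is a Schwartz function on $\mathbb R^d$, the set $\Theta$ is convex, and $D^2V$ is positive definite on $\Theta$. It is *elliptical* if the sets $K_v$, $v>0$, are concentric homothetic ellipsoids. A *model* is a smooth map $g:\mathbb R^d\to\mathbb R^r$, $1\le r<d$, such that $J_g$ has rank $r$ everywhere and $g(\theta)$ has finite entropy and second moment.

All priors below are regular, and we place the mode at the origin. For $v>0$, the set $K_v$ is compact and has a smooth, positively curved boundary. The point $x(v,n)\in\partial K_v$ with outer unit normal $n$ depends smoothly on $(v,n)$. Convexity of $V$ gives
$$K_w\subset (w/v)K_v\quad(w\ge v>0),\qquad p(\theta)\le Ce^{-c|\theta|}. \tag{1}$$

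For $y\in g(\Theta)$, let $\theta^*(y)$ be a measurably chosen maximizer of $p$ on $T_y$, and let $H_y$ be the affine tangent space of $T_y$ at that point. Define
$$\tilde q(y)=\frac{\int_{H_y}p}{\sqrt{\det (J_gJ_g^T)(\theta^*(y))}},\qquad 
\tilde I_M=\frac r2\log\frac{M}{2\pi e}-\mathbb E\log\tilde q(g(\theta)), \tag{2}$$
with $\tilde q=0$ outside $g(\Theta)$. The number $\tilde q(y)$ is the density at $y$ of the linearized output $y+J_g(\theta^*)(\theta-\theta^*)$. It is therefore unaffected by linear changes of the parameter coordinates.

Formula (2) is Equation (31) of [1] with the Jacobian evaluated at $\theta^*$. In [1, Lemma 5], the Jacobian factor is treated as constant along $T_y$, and the computations evaluate it at the sampled parameter. In general the two choices differ, and we compare them at the end of Section 2.2.

**Lemma 1.** *Whenever the integral below exists,*
$$\lim_{M\to\infty}(\tilde I_M-I_M)=B(g):=\int q\log\frac q{\tilde q}.$$

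**Proof**
Let $X=g(\theta)$, let $Z$ be an independent standard normal vector, and let $h$ denote entropy. The sample mean is sufficient, so
$$I_M=h(X+Z/\sqrt M)+\frac r2\log\frac M{2\pi e}. \tag{3}$$
We have $h(X+Z/\sqrt M)\ge h(X)$. The second moments converge, and relative entropy with respect to the standard Gaussian is weakly lower semicontinuous. Hence $\limsup h(X+Z/\sqrt M)\le h(X)$. □

**Definition 2.** The linearization is *second-order accurate* for $p$ with $r$ outputs if $B(L+\varepsilon\psi)=O(\varepsilon^2)$ for every linear surjection $L:\mathbb R^d\to\mathbb R^r$ and every $\psi\in C_c^\infty(\Theta,\mathbb R^r)$. The prior is *$k$-balanced* if its normalized restriction to every $k$-dimensional affine subspace meeting $\Theta$ has its mean at its mode.

### 2.2. Expansion near a linear model

Choose linear coordinates $\theta=(s,t)\in\mathbb R^r\times\mathbb R^k$ with $L\theta=s$. Let $q_0(y)=\int p(y,t)\,dt$ and $Y=\{q_0>0\}$. For $y\in Y$, let $t_0(y)$ be the conditional mode of $t$ given $s=y$, and put
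$$\Delta(y)=\mathbb E[t\mid s=y]-t_0(y),\qquad a_j(y)=\partial_{t_j}\psi(y,t_0(y)),$$
$$b(y)=\mathbb E[\psi\mid s=y]-\psi(y,t_0(y)).$$

**Lemma 2.** *As $\varepsilon\to0$,*
$$B(L+\varepsilon\psi)=-\varepsilon\sum_{j=1}^k\int q_0\,\Delta_j\operatorname{div}a_j+O(\varepsilon^2). \tag{4}$$
*If $p$ is $k$-balanced, then*
$$B(L+\varepsilon\psi)=\varepsilon^2\left\{\frac12\int_Y\frac{(\operatorname{div}(q_0b))^2}{q_0}+\mathbb E\,\sigma_2\Big(\sum_j(t-t_0(s))_j\,Da_j(s)\Big)\right\}+O(\varepsilon^3). \tag{5}$$

The proof is given in Appendix A. The $\sigma_2$ term is absent when $r=1$.

**Lemma 3.** *The linearization is second-order accurate with $r$ outputs if and only if $p$ is $(d-r)$-balanced. Otherwise, $B$ takes both signs.*

**Proof**
Sufficiency follows from (4). For the remaining claims, it is enough to show that $\Delta=0$ if the first-order term in (4) vanishes for all $\psi$.

Any fields $a_j\in C_c^\infty(Y,\mathbb R^r)$ can occur: multiply $\sum_j(t-t_0(s))_ja_j(s)$ by a narrow cutoff in $t-t_0(s)$. Hence $q_0\Delta$ is constant on the convex set $Y$. Since $p(y,t)\le p(y,t_0)^{2/3}p(y,t)^{1/3}$, the bound (1) gives
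$$|q_0(y)\Delta(y)|\le C\,p(y,t_0(y))^{1/3}.$$
The function $\max_tp(y,t)$ is continuous and vanishes at infinity, so it takes arbitrarily small positive values. The constant is therefore zero. □

Suppose that the Jacobian in (2) is evaluated at the sampled parameter instead. Take orthonormal coordinates $(s,t)$, and take $\psi$ supported away from the surface $t=t_0(s)$. For small $\varepsilon$ the modes do not move, and $\frac12\log\det J_gJ_g^T=\varepsilon\operatorname{div}_s\psi+O(\varepsilon^2)$. The bias is then $-\varepsilon\int\psi\cdot\nabla_sp+O(\varepsilon^2)$. That version thus has first-order errors of both signs for every regular prior, which is why we study (2).

### 2.3. Experiments with one output

Writing $x=x(v,n)$, we define
$$w(v,n)=\frac1{|\nabla V(x)|}\int_{x+n^\perp}p,\qquad Z_p=2\int_0^\infty\max_n w(v,n)\,dv .$$

**Theorem 4.** *Let $p$ be regular and $r=1$. Then $Z_p<\infty$, and $B(g)\ge-\log Z_p$ for every model. Moreover, the following are equivalent:*

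1. *$B(g)\ge0$ for every model;*
2. *the linearization is second-order accurate;*
3. *$p$ is $(d-1)$-balanced.*

*In that case, $\tilde q$ is a probability density and $B(g)=D_{KL}(q\,\|\,\tilde q)$ for every model. This holds in particular for elliptical priors.*

**Proof**
On $\partial K_v$ we have $|\nabla V(x)|\ge v/|x|$ and $|x|\le C\max(\sqrt v,v)$. On a tangent hyperplane, $p\le Ce^{-v/2}p^{1/2}$. Thus $w\le C\max(v^{-1/2},1)e^{-v/2}$, and $Z_p$ is finite.

Let $\Gamma(v)=\max_{K_v}g$. Since $\nabla g\ne0$, the maximum is attained only on $\partial K_v$, so $\Gamma$ is strictly increasing. By (1), it is locally Lipschitz on $(0,\infty)$. Its range is $(g(0),\sup_\Theta g)$.

For $y=\Gamma(v)$, the manifold $T_y$ meets $K_v$ but not its interior. Hence $\theta^*(y)$ maximizes $g$ on $K_v$. We can write $\theta^*=x(v,n_+(v))$, and $\nabla g(\theta^*)=\lambda\nabla V(\theta^*)$ with $\lambda>0$. The nonnegative function $\Gamma\circ V-g$ vanishes at $\theta^*$, so $\Gamma'(v)=\lambda$ wherever the derivative exists. Therefore,
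$$\tilde q(\Gamma(v))\,\Gamma'(v)=w(v,n_+(v))\quad\text{for almost every }v.$$
The same argument applied to $-g$ gives normals $n_-(v)$, and a change of variables yields
$$\int\tilde q=\int_0^\infty\big[w(v,n_+(v))+w(v,n_-(v))\big]dv\le Z_p. \tag{6}$$
By Jensen's inequality, $B(g)$ exists in $(-\infty,\infty]$ and is at least $-\log Z_p$.

Now let $P(v,n)$ be the prior mass of $\{\theta\cdot n>x(v,n)\cdot n\}$. The support function $x(v,n)\cdot n$ has derivative $1/|\nabla V(x)|$ in $v$, and derivative $x\cdot e$ when $n$ moves in a direction $e\perp n$. Thus
$$\partial_vP=-w,\qquad \partial_eP=\int_{x+n^\perp}(\theta-x)\cdot e\;p(\theta).$$
If $p$ is $(d-1)$-balanced, then $P$ does not depend on $n$. Comparing $n$ with $-n$ gives $P(0+)=1/2$, and $P(\infty)=0$. Hence (6) gives $\int\tilde q=1$, so the third statement implies the first. The other implications follow from Lemma 3.

Finally, the restriction of an elliptical density to an affine subspace is symmetric about its mode. Elliptical priors are therefore $k$-balanced for every $k$. □

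### 2.4. Experiments with several outputs

With a second output, no lower bound depending only on the prior is possible.

**Theorem 5.** *Let $p$ be regular and $2\le r<d$. For every linear surjection $L$ and every $\beta\in\mathbb R$, there are models $g_n\to L$ uniformly such that $B(g_n)\to\beta$.*

**Proof**
We use the coordinates of Section 2.2. Take $\chi\in C_c^\infty(Y)$ with $0\le\chi\le1$ and $\chi=1$ on a ball. Given $\Lambda>-1$, take a smooth $\pi$-periodic function $\zeta$ with $\zeta'>-1$ and $\zeta'(0)=\Lambda$. Put
$$S_n(y,t)=y+\chi(y)\big(n^{-3}\cos\phi\;e_1+n^{-4}\zeta(\phi)\,e_2\big),\qquad \phi=n^4y_2+n^2t_1 .$$
Uniformly in $(y,t)$,
$$S_n-y=O(n^{-3}),\qquad D_tS_n=O(n^{-1}),\qquad \det D_yS_n=1+\chi\zeta'(\phi)+O(n^{-3}).$$
For large $n$, the map $S_n(\cdot,t)$ is a proper local diffeomorphism of $\mathbb R^r$, hence a diffeomorphism. Define $g_n$ by $g_n(S_n(y,t),t)=y$. Then $g_n\to L$ uniformly, and $q_n=\tilde q_n=q_0$ outside $\operatorname{supp}\chi$.

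Let $y\in\operatorname{supp}\chi$. Since $\zeta'$ has mean zero, the Riemann–Lebesgue lemma gives
$$q_n(y)=\int p(S_n(y,t),t)\det D_yS_n\,dt\to q_0(y).$$
Let $t_n$ and $\phi_n$ be the values of $t$ and $\phi$ at the chosen mode on $T_y$. The points $t_n$ are uniformly bounded and converge to $t_0(y)$, so the tangent spaces converge to $\{s=y\}$. Hence, uniformly on $\operatorname{supp}\chi$,
$$\tilde q_n(y)=\big(1+\chi(y)\zeta'(\phi_n)\big)q_0(y)+o(1).$$
Both $q_n$ and $\tilde q_n$ stay between positive constants on that set.

It remains to locate $\phi_n$. Let $\alpha(y)=\partial_{s_1}V(y,t_0(y))$. This is a partial derivative of the strictly convex function $\min_tV(y,t)$, so it is nonzero almost everywhere. Fix $y$ with $\chi(y)\alpha(y)\ne0$. For $t$ near $t_0$,
$$V(S_n(y,t),t)=V(y,t)+n^{-3}\chi(y)\,\partial_{s_1}V(y,t)\cos\phi+O(n^{-4}).$$
Within distance $2\pi n^{-2}$ of $t_0$, there is a point with $\cos\phi=-\operatorname{sgn}\alpha$. The value there is $V(y,t_0)-n^{-3}\chi|\alpha|+O(n^{-4})$. The value at $t_n$ is at least $V(y,t_0)+n^{-3}\chi\alpha\cos\phi_n+o(n^{-3})$. Minimality forces $\cos\phi_n\to-\operatorname{sgn}\alpha$, and so $\zeta'(\phi_n)\to\Lambda$.

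By dominated convergence,
$$B(g_n)\to-\int q_0\log(1+\Lambda\chi).$$
This limit takes every real value as $\Lambda$ ranges over $(-1,\infty)$. □

## 3. Second-order accuracy for several outputs

Throughout Sections 3.1 and 3.2, $p$ is regular and $k$-balanced, with $1\le k\le d-2$.

### 3.1. The level sets of the prior

For $\omega\ne0$, we introduce three weighted X-ray transforms:
$$G(x,\omega)=\int_{\mathbb R}|\tau|^{k-1}p(x+\tau\omega)\,d\tau,\qquad 
N(x,\omega)=\int_{\mathbb R}\tau|\tau|^{k-1}p(x+\tau\omega)\,d\tau,$$
$$F(x,\omega)=\int_{\mathbb R}|\tau|^{k+1}p(x+\tau\omega)\,d\tau .$$
Differentiation under the integral and an integration by parts give
$$\nabla_\omega G=\nabla_xN,\qquad\nabla_\omega N=\nabla_xF,\qquad\omega\cdot\nabla_xN=-kG. \tag{7}$$
The first two identities are a first-order form of John's equations [13]. The lines tangent to the level sets are described by
$$\mathcal T=\{(x,\omega):x\in\Theta\setminus\{0\},\ \omega\ne0,\ \omega\cdot\nabla V(x)=0\}.$$

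**Lemma 6.** *The function $N$ vanishes on $\mathcal T$.*

**Proof**
Let $(x,\omega_0)\in\mathcal T$. Since $k+1\le d-1$, there is a $(k+1)$-dimensional subspace $W\subset\nabla V(x)^\perp$ containing $\omega_0$. For each $k$-dimensional subspace $E\subset W$, the point $x$ is the mode of $p$ on $x+E$. In polar coordinates,
$$0=\int_Eu\,p(x+u)\,du=\frac12\int_{E\cap S^{d-1}}\omega\,N(x,\omega)\,d\omega .$$
By Funk's theorem [14], a continuous even function on $S^k$ with zero integral over every equator vanishes; for $k=1$ this is immediate. We apply it to the components of $\omega N(x,\omega)$ on the unit sphere of $W$, and use the homogeneity of $N$ in $\omega$. □

**Lemma 7.** *Every $K_v$, $v>0$, is an ellipsoid.*

**Proof**
The function $\omega\cdot\nabla V(x)$ has a nonzero differential on its zero set $\mathcal T$. By Lemma 6, there is a function $\lambda$ on $\mathcal T$ with $dN=-\lambda\,d(\omega\cdot\nabla V)$. Combining this with (7), we obtain on $\mathcal T$
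$$\nabla_\omega G=-\lambda\,D^2V\omega,\qquad\nabla_xF=-\lambda\nabla V,\qquad\lambda=\frac{kG}{\omega^TD^2V\omega}>0. \tag{8}$$

First fix $x$. By the first and third identities, the $\omega$-gradient of $G\cdot(\omega^TD^2V\omega)^{k/2}$ vanishes on $\nabla V(x)^\perp\setminus\{0\}$. This set is connected, because $d\ge3$. Hence, for some $\kappa(x)>0$,
$$\lambda(x,\omega)^{-2/(k+2)}=\kappa(x)\,\omega^TD^2V(x)\omega,\qquad\omega\perp\nabla V(x). \tag{9}$$

Next fix $\omega$, and consider $F(x(v,n),\omega)$ for $v>0$ and unit vectors $n\perp\omega$. By the second identity in (8), its differential is $-\lambda\,dv$. These vectors $n$ form a connected sphere, so the function does not depend on $n$. Neither does its $v$-derivative, $-\lambda$. We can therefore define
$$Q_v(\omega)=\lambda(x(v,n),\omega)^{-2/(k+2)}\quad\text{for any unit }n\perp\omega,\qquad Q_v(0)=0.$$

By (9), $Q_v$ is a positive definite quadratic form on each hyperplane $n^\perp$. Any two vectors lie in such a hyperplane. Thus $\sqrt{Q_v}$ is a norm satisfying the parallelogram law, and $Q_v$ is a quadratic form on $\mathbb R^d$.

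Choose linear coordinates in which $Q_v(\omega)=|\omega|^2$. Then (9) says that the second fundamental form of $\partial K_v$ is a multiple of the first at every point. A compact connected totally umbilical hypersurface of $\mathbb R^d$, $d\ge3$, is a sphere. □

### 3.2. Alignment of the ellipsoids

The centre and the shape of $K_v$ could still vary with $v$. To exclude this, we use an estimate of Choquet–Deny type. Let $\mathcal C$ be the class of probability densities on $(0,\infty)$ of the form $e^{-z}W(z)$, where $W$ is nondecreasing and $W(z)/z^k$ is nonincreasing. The normalization gives $(1+k!)^{-1}\le W(1)\le e$. Thus every $\pi\in\mathcal C$ satisfies
$$\frac{e^{-z}\mathbf 1_{\{z\ge1\}}}{1+k!}\le\pi(z)\le e^{1-z}(1+z^k). \tag{10}$$

**Lemma 8.** *There is $\eta\in(0,1/4)$, depending only on $k$, such that for every $\gamma>0$ there are $R,\varepsilon>0$ with the following property. Let $(\pi_u)_{u\ge0}$ be a measurable family in $\mathcal C$, and let $f$ be measurable with $|f(u)|\le e^{\eta u}$ for $u\geq0$. If*
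$$\Big|f(u)-\int_0^\infty f(u+z)\pi_u(z)\,dz\Big|\le\varepsilon\quad\text{for }0\le u\le R,$$
*then $|f(u)-f(0)|\le\gamma$ for $0\le u\le1$.*

The proof is given in Appendix B.

**Lemma 9.** *The ellipsoids $K_v$ are concentric and homothetic.*

**Proof**
Fix a two-dimensional linear subspace with arbitrary linear coordinates $(y,\tau)$. It meets $K_v$ in an ellipse, whose projection on the $y$-axis is an interval $[y_v^-,y_v^+]$ with $y_v^-<0<y_v^+$. The midpoints of the chords parallel to the $\tau$-axis lie on the graph of an affine function $m_v(y)$. We show that $m_v$ does not depend on $v$.

For an affine function $m$, put $\|m\|_v=\max_\pm|m(y_v^\pm)|$. This norm is nondecreasing in $v$, and $\|m_v\|_v\le C(1+v)$ by (1).

*A mean value identity.* The line $y=y_v^+$ touches $K_v$ at $\tau=m_v(y_v^+)$. Let its chord in $K_{v+z}$ extend $\tau_1(z)$ above and $\tau_2(z)$ below that point. Both functions are increasing and concave, and vanish at zero. Lemma 6 and the layer-cake formula give
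$$\int_0^\infty e^{-z}\big(\tau_1^{k+1}-\tau_2^{k+1}\big)dz=0.$$
Moreover, $\tau_1-\tau_2=2(m_{v+z}-m_v)(y_v^+)$. Let $\pi_v^+$ be the probability density proportional to $e^{-z}\sum_{i=0}^k\tau_1^i\tau_2^{k-i}$, which belongs to $\mathcal C$. Treating $y_v^-$ in the same way, we obtain
$$m_v(y_v^\pm)=\int_0^\infty m_{v+z}(y_v^\pm)\,\pi_v^\pm(z)\,dz. \tag{11}$$

*Large values of $v$.* Let $\delta(v)=\sup_{0\le u\le1}\|m_{v+u}-m_v\|_v$, which is $O(1+v)$. Suppose that $\delta$ is not eventually zero. By nearly maximizing $e^{-\eta v}\delta(v)$ on half-lines, we find arbitrarily large $v$ with $\delta(v)>0$ and
$$\delta(v+u)\le2e^{\eta u}\delta(v)\quad\text{for all }u\ge0.$$
Put $C_1=2/(1-e^{-\eta})$ and $\mu_u=(m_{v+u}-m_v)/(C_1\delta(v))$. Summing over unit steps gives $\|\mu_u\|_v\le e^{\eta u}$.

Take $R$ and $\varepsilon$ from Lemma 8 with $\gamma=1/(2C_1)$. For $u\le R$, the affine function
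$$E_u=\mu_u-\int_0^\infty\mu_{u+z}\,\pi^+_{v+u}(z)\,dz$$
vanishes at $y^+_{v+u}$ by (11). By (10), $|E_u(0)|\le C_2e^{\eta R}$, where $C_2$ depends only on $k$. Using (1), we get
$$|E_u(y_v^+)|=\Big(1-\frac{y_v^+}{y^+_{v+u}}\Big)|E_u(0)|\le\frac Rv\,C_2e^{\eta R}\le\varepsilon$$
once $v$ is large. Lemma 8, applied to $f(u)=\mu_u(y_v^+)$, gives $|\mu_u(y_v^+)|\le1/(2C_1)$ for $u\le1$. The same holds at $y_v^-$. Hence $\delta(v)\le\delta(v)/2$, a contradiction. Consequently, there are $v_1\ge1$ and an affine function $m$ with $m_v=m$ for all $v\ge v_1$.

*All values of $v$.* Let $D=\sup_{v>0}\|m_v-m\|_v$, which is finite. By (10), each $\pi_v^\pm$ gives mass at least $c_1=e^{-v_1}/(1+k!)$ to $[v_1,\infty)$. Subtracting $m(y_v^\pm)$ in (11) gives $D\le(1-c_1)D$, so $D=0$.

The plane and its coordinates were arbitrary. Thus, on every line, the chords cut by the sets $K_v$ have a common midpoint. Taking lines through the origin and letting $v\to0$ shows that $K_v=\{x^TP_vx\le1\}$ for positive definite matrices $P_v$. A chord with direction $\omega$ is bisected at an interior point $x$ exactly when $\omega^TP_vx=0$. Hence $P_vx$ and $P_wx$ are parallel for all small $x$, and $P_v$ is a multiple of $P_w$. □

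Lemmas 3 and 9, together with the fact that elliptical priors are balanced, give the following theorem.

**Theorem 10.** *Let $p$ be regular, and fix $r$ with $2\le r<d$. The following are equivalent:*

1. *the linearization is second-order accurate with $r$ outputs;*
2. *$p$ is $(d-r)$-balanced, that is, the posterior mode equals the posterior mean for every noise-free linear measurement of rank $r$;*
3. *$p$ is elliptical.*

## 4. Upper bounds for Gaussian priors

By Theorem 5, a sign for several outputs requires a restriction on the model or a change in the formula. The first result below assumes a form of the constancy along $T_y$ that is used in [1, Lemma 5]. Under this assumption, the two ways of evaluating the Jacobian agree.

**Theorem 11.** *Let $p$ be the standard Gaussian density, and let $g$ be a model for which $J_gJ_g^T$ is constant on each $T_y$. Then $B(g)\ge0$.*

**Proof**
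Give $g(\mathbb R^d)$ the metric $(J_gJ_g^T)^{-1}$, which makes $g$ a Riemannian submersion from Euclidean space. Such a base is complete, its geodesics have horizontal lifts, and its sectional curvature is nonnegative by O'Neill's formula [15]. Hence $|\theta^*(y)|$ equals the distance $\rho(y)$ from $g(0)$ to $y$, and
$$\tilde q(y)\,dy=(2\pi)^{-r/2}e^{-\rho^2/2}\,d\mathrm{vol}.$$
By Bishop's comparison theorem [15], the exponential map at $g(0)$ has Jacobian at most one before the cut locus. Thus $\int\tilde q\le1$, and Jensen's inequality gives the claim. □

The second result linearizes one output at a time, as in the iterated Kalman update [16]. Let the prior be a non-degenerate Gaussian $\mathcal N(\hat\theta_0,\Sigma_0)$, and let $\bar y_1,\dots,\bar y_r$ be the components of the sample mean. For $i=1,\dots,r$, let $\hat\theta_i$ be a global minimizer of
$$\Psi_i(\theta)=\tfrac12(\theta-\hat\theta_{i-1})^T\Sigma_{i-1}^{-1}(\theta-\hat\theta_{i-1})+\tfrac M2(\bar y_i-g_i(\theta))^2,$$
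chosen as a measurable function of $\bar y_1,\dots,\bar y_i$. Put $u_i=\nabla g_i(\hat\theta_i)$ and $\Sigma_i^{-1}=\Sigma_{i-1}^{-1}+Mu_iu_i^T$.

**Theorem 12.** *For a Gaussian prior, every $M\ge1$, and every smooth $g:\mathbb R^d\to\mathbb R^r$ with $\mathbb E|g(\theta)|^2<\infty$, with no condition on the rank,*
$$I_M\le\mathbb E\Big[\frac12\log\frac{\det\Sigma_0}{\det\Sigma_r}+\sum_{i=1}^r\Psi_i(\hat\theta_i)\Big]-\frac r2 .$$
*Equality holds if $g$ is affine.*

**Proof**
Fix $\bar y_1,\dots,\bar y_{i-1}$. Consider the scalar map $(\theta,z)\mapsto g_i(\theta)+z/\sqrt M$ under the prior $\mathcal N(\hat\theta_{i-1},\Sigma_{i-1})\otimes\mathcal N(0,1)$. Its linearized density is
$$\tilde q_i(\bar y_i)=\big(2\pi(M^{-1}+u_i^T\Sigma_{i-1}u_i)\big)^{-1/2}e^{-\Psi_i(\hat\theta_i)}.$$
This map is smooth and its gradient never vanishes, which is all that the proof of (6) requires of it. Hence $\tilde q_i$ integrates to one in $\bar y_i$.

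The product $\prod_i\tilde q_i$ is therefore a probability density on $\mathbb R^r$, and $h(\bar y)\le-\mathbb E\sum_i\log\tilde q_i$. The bound follows from (3) and the identity $1+Mu_i^T\Sigma_{i-1}u_i=\det\Sigma_{i-1}/\det\Sigma_i$. For affine $g$, each $\tilde q_i$ is the exact conditional density of $\bar y_i$. □

## 5. Examples

### 5.1. Example 5.1: twisted and stretched manifolds

Let $d=3$ and $r=2$, with a standard Gaussian prior. Take $\psi(s,t)=\chi(\theta/R)\,t\,As$, where $A$ is a $2\times2$ matrix and $\chi$ is a radial cutoff equal to one near the origin. Since $\psi$ is odd in $t$, we have $b=0$. The coefficient of $\varepsilon^2$ in (5) is then $\mathbb E\det Da_1(s)$, which tends to $\det A$ as $R\to\infty$.

For large $R$ and small $\varepsilon\neq0$, the information gain is thus overestimated if $A$ is nonzero and skew-symmetric, and underestimated if $A=\operatorname{diag}(1,-1)$. Both signs occur for arbitrarily small smooth perturbations.

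### 5.2. Example 5.2: independent parameters

By Maxwell's theorem, an elliptical density with independent components is Gaussian. Hence, for $2\le r<d$, the Gaussians are the only regular product priors for which the linearization is second-order accurate. Independent logistic priors, for instance, give first-order errors of both signs, although they are smooth, symmetric and log-concave.

## 6. Conclusion

For regular priors and full-rank models, we determined when the linearization (2) has a one-signed bias and when it is second-order accurate. With one output, the two properties coincide, and they hold exactly when the mode and the mean agree on hyperplanes. With several outputs, no regular prior gives a one-signed bias, and second-order accuracy characterizes the elliptical priors. For Gaussian priors, sequential linearization restores an upper bound for every amount of data. The uniform and multimodal priors that also appear in [1] lie outside our assumptions.

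## Appendix A. Proof of Lemma 2

For small $\varepsilon$, the map $s\mapsto s+\varepsilon\psi(s,t)$ has a smooth inverse $S(\cdot,t)$, and $T_y$ is the graph of $S(y,\cdot)$. The function $V(S(y,t),t)$ differs from $V(y,t)$ only on $\operatorname{supp}\psi$, and by $O(\varepsilon)$ in $C^2$. Its Hessian in $t$ is therefore positive definite, and its unique minimizer $t^*(y)$ is smooth in $(y,\varepsilon)$.

Consequently, $q$ and $\tilde q$ are smooth in $(y,\varepsilon)$ and equal $q_0$ outside a fixed compact subset of $Y$. Taylor expansion of $q\log(q/\tilde q)-q+\tilde q$ gives
$$B=1-\int\tilde q+\frac12\int_Y\frac{(q-\tilde q)^2}{q_0}+O(\varepsilon^3),\qquad q-\tilde q=O(\varepsilon). \tag{A.1}$$

The tangent space $H_y$ is the graph of
$$\Phi(y,t)=S(y,t^*)+\sum_j(t_j-t_j^*)A_j(y),\qquad A_j=\partial_{t_j}S(y,t^*)=-\varepsilon a_j+O(\varepsilon^2).$$
We set $\Phi(y,t)=y$ for $y\notin Y$. When we differentiate in $y$, the terms containing $Dt^*$ cancel, so
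$$D_y\Phi(y,t)=(D_yS)(y,t^*)+\sum_j(t_j-t^*_j)DA_j .$$
Since $D_yS=(D_sg)^{-1}$, the density of the linearized output is
$$\tilde q(y)=\int p(\Phi(y,t),t)\det D_y\Phi(y,t^*)\,dt.$$

For each $t$, the map $\Phi(\cdot,t)$ is the identity outside a compact set. For such maps, the change of variables formula holds with the signed Jacobian, even without injectivity [17]. Thus $\iint p(\Phi,t)\det D_y\Phi(y,t)\,dy\,dt=1$, and we obtain the exact identity
$$1-\int\tilde q=\iint p(\Phi,t)\big[\det D_y\Phi(y,t)-\det D_y\Phi(y,t^*)\big]dt\,dy. \tag{A.2}$$
The bracket is a polynomial in $t-t^*$ without a constant term. Its part of degree $m$ is
$$(-\varepsilon)^m\sigma_m\Big(\sum_j(t_j-t_j^*)Da_j\Big),$$
up to coefficients of order $\varepsilon^{m+1}$. Together with (A.1), this proves (4).

Now let $p$ be $k$-balanced. Then $t^*$ is the mean of $t$ on $H_y$, so the part of degree one integrates to zero for each $y$. The part of degree two gives the $\sigma_2$ term in (5). It also follows that
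$$\tilde q=\int p(\Phi,t)\det D_y\Phi(y,t)\,dt+O(\varepsilon^2),\qquad\text{whereas}\qquad q=\int p(S,t)\det D_yS\,dt .$$
To first order, $S=y-\varepsilon\psi$ and $\Phi=y-\varepsilon[\psi(y,t_0)+\sum_j(t-t_0)_ja_j]$. Since $\Delta=0$, we get
$$q-\tilde q=-\varepsilon\operatorname{div}(q_0b)+O(\varepsilon^2).$$
Substitution into (A.1) proves (5). □

## Appendix B. Proof of Lemma 8

We use Doeblin's minorization argument. Let $c=1/(e(1+k!))$ be the mass of the lower bound in (10). For $0\le u<a\le R$, consider the Markov chain with $U_0=u$ whose increment from $U_n$ has density $\pi_{U_n}$. Let $\ell$ be the first index with $U_\ell\ge a$. Each increment is at least one with conditional probability at least $c$, so $\mathbb E\ell\le(R+1)/c$.

The overshoot $U_\ell-a$ has density
$$\kappa_u(z)=\mathbb E\sum_{n<\ell}\pi_{U_n}(z+a-U_n).$$
The two monotonicity conditions defining $\mathcal C$ are preserved by nonnegative shifts of $W$ and by positive mixtures. Hence $\kappa_u\in\mathcal C$. Summing the hypothesis along the chain, with domination provided by (10), gives
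$$\Big|f(u)-\int f(a+z)\kappa_u(z)\,dz\Big|\le\varepsilon(R+1)/c. \tag{B.1}$$

Write $\kappa_u$ as the lower bound in (10) plus $(1-c)\nu_u$, where $\nu_u$ is a probability density. Then
$$\int e^{2\eta z}\nu_u(z)\,dz\le A(\eta):=1+\frac1{1-c}\int_0^\infty(e^{2\eta z}-1)\,e^{1-z}(1+z^k)\,dz .$$
Since $A(\eta)\to1$ as $\eta\to0$, we can fix $\eta\in(0,1/4)$ with $\varrho:=(1-c)A(\eta)^2<1$.

Let $\operatorname{osc}(a)$ be the oscillation of $f$ on $[0,a)$, and put $\Omega=\sup_{a>0}e^{-2\eta a}\operatorname{osc}(a)\le2$. For $u,u'<a\le R$, the common parts of $\kappa_u$ and $\kappa_{u'}$ cancel in (B.1), so
$$|f(u)-f(u')|\le(1-c)\iint \operatorname{osc}(a+z+z')\,\nu_u(z)\nu_{u'}(z')\,dz\,dz'+\frac{2\varepsilon(R+1)}c .$$
The first term is at most $\varrho\,\Omega e^{2\eta a}$. For $a>R$, the growth bound gives $e^{-2\eta a}\operatorname{osc}(a)\le2e^{-\eta R}$. Therefore,
$$\Omega\le\max\Big\{2e^{-\eta R},\ \frac{2\varepsilon(R+1)}{c(1-\varrho)}\Big\}.$$
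Choosing $R$ large and then $\varepsilon$ small gives $\operatorname{osc}(2)\le e^{4\eta}\Omega\le\gamma$. □
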